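# A Short Analysis of Noise-Adaptive Thompson Sampling for Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear contextual bandits with heteroscedastic noise, one would like the regret to shrink with the total variance even when that variance is unknown. Xu, Min and Wang (2023) proved that their Thompson sampling algorithm `LinNATS` achieves this: with high probability its regret is $\widetilde{\mathcal O}\big(d^{3/2}\big(1+R+\sqrt{\sum_{t=1}^T\sigma_t^2}\big)\big)$, where $d$ is the dimension, $R$ bounds the noise, and $\sigma_t^2$ is the variance in round $t$. We give a short, self-contained proof for the same algorithm and parameters. A convexity inequality bounds the estimation error by the *realized* squared noise, and the triangle inequality replaces that noise by the observed residuals. The confidence radii are thus justified without estimating any variance, and Markov's inequality is the only tail bound we invoke.

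## 1 Introduction

Linear contextual bandits model repeated decisions whose mean rewards are linear in observed features. Thompson sampling (TS) attains regret $\widetilde{\mathcal O}(d^{3/2}\sqrt T)$ in this model (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017), but this guarantee does not improve when the rewards have small variance. Building on the layered regression of Zhao et al. (2023), Xu et al. (2023) designed `LinNATS`, for which the total variance takes the place of $T$.

Most of the work in their analysis goes into showing that the data-dependent confidence radii are valid. This is done in two stages. A Freedman-type inequality for self-normalized vector martingales, imported from Zhao et al. (2023), bounds the estimation error by the unknown conditional variances. Freedman's scalar inequality is then applied in every layer to compare those variances with the residuals that the algorithm observes.

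We show that the passage through the variances can be removed. The realized noise and the residuals differ by a vector whose length is at most the estimation error, so comparing them requires no probability. Bounding the error by the realized noise requires only a Chernoff argument.

**Main contributions.**

- We prove from first principles that the radii of `LinNATS` are valid (Theorem 4.1). The variances do not appear in the proof. One deterministic inequality (Lemma A.1) and one supermartingale replace both concentration stages.
- We deduce the main theorem of Xu et al. (2023) with explicit logarithmic factors (Theorem 5.1). The variances may be random, and they enter only in the last step. Remark 5.2 corrects the logarithmic factor in the printed statement.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|\mathbf x\|_{\mathbf V}=(\mathbf x^{\mathsf T}\mathbf V\mathbf x)^{1/2}$. The symbol $\lesssim$ hides a universal constant, and $\widetilde{\mathcal O}$ also hides logarithmic factors.

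## 2 Related work

**Heteroscedastic linear bandits.** The closest works are Xu et al. (2023) and Zhao et al. (2023). We keep their elimination argument, which descends from Auer (2002) and Chu et al. (2011), and their device of absorbing the estimation error in deep layers. Our count of exploratory rounds is the usual determinant argument (Abbasi-Yadkori et al., 2011). Realized squared noise already appears in the confidence sets of Zhang et al. (2021) and Kim et al. (2022), whose covering arguments cost factors of the dimension. Jun and Kim (2024) point out that the analysis of Zhao et al. (2023) treats the variances as deterministic, and they lift this restriction with a different confidence set and algorithm.

**Dimension-free concentration.** The potential $\cosh\|\cdot\|$ comes from Pinelis (1994). Martinez-Taboada et al. (2025, Theorem 1) combine his inequality with monotonicity of the design matrix to obtain a self-normalized supermartingale, and we use monotonicity in the same way. Their result is the shortest substitute we know for the first stage above. Its compensator is a conditional expectation, however, so it leaves the second stage in place.

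For ordinary vector martingales, inequalities with empirical variance terms are known. Cutkosky (2019) derives one from online learning. Martinez-Taboada and Ramdas (2024) construct a cosh supermartingale with an empirical compensator through a delicate Taylor analysis. Mayo (2026) shows how to transfer Hilbert-space martingale inequalities to self-normalized sums.

We therefore claim no novelty for this type of inequality. Our contribution is its short derivation and its use to remove variance estimation from the analysis. The derivation reduces to collinear vectors, as in McMahan and Orabona (2014) and Orabona and Pál (2016), and then applies the bound $e^{y-y^2}\le1+y$ used by Cesa-Bianchi et al. (2007). None of the results in this section is assumed in our proofs.

## 3 Preliminaries

### 3.1 Linear contextual bandits

In round $t\in[T]$, a possibly adversarial environment presents a decision set $\mathcal X_t\subseteq\mathbb R^d$. The agent picks $\mathbf x_t\in\mathcal X_t$ and observes $r_t=\langle\mathbf x_t,\boldsymbol\theta^*\rangle+\varepsilon_t$. Let $\mathscr F_t$ be the history up to and including the choice of $\mathbf x_t$.

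**Assumption 3.1.** We have $\|\boldsymbol\theta^*\|\le1$ and $\|\mathbf x\|\le1$ for all $\mathbf x\in\mathcal X_t$. For a constant $R>0$ and all $t$,
$$|\varepsilon_t|\le R,\qquad \mathbb E[\varepsilon_t\mid\mathscr F_t]=0,\qquad \mathbb E[\varepsilon_t^2\mid\mathscr F_t]=\sigma_t^2 .$$

This is the assumption of Xu et al. (2023). They write the history as $(\mathbf x_{1:t},\varepsilon_{1:t-1})$. As in their proofs, it is understood to determine the layer and weight that the algorithm assigns to round $t$.

Let $\mathbf x_t^*$ maximize $\langle\mathbf x,\boldsymbol\theta^*\rangle$ over $\mathcal X_t$. The regret is $\mathcal R(T)=\sum_{t=1}^T\Delta_t$, where $\Delta_t=\langle\mathbf x_t^*-\mathbf x_t,\boldsymbol\theta^*\rangle\le2$.

### 3.2 Noise-adaptive Thompson sampling

We restate `LinNATS`, which is Algorithm 3 of Xu et al. (2023). Fix $\delta\in(0,1)$ and put
$$\alpha=\frac{1}{RT^{3/2}},\qquad L=\Big\lceil\log_2\frac1\alpha\Big\rceil,\qquad \iota_t=\log\frac{8t^2L}{\delta},\qquad \kappa_t=1+\sqrt{2d\log\frac{4t^2L}{\delta}} .$$
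The algorithm is defined when $L\ge1$, which we assume throughout.

Each layer $\ell\in[L]$ stores a set $\Psi_{t,\ell}\subseteq[t-1]$ of past rounds, with weights $w_s\in(0,1)$. It maintains
$$\mathbf V_{t,\ell}=4^{-\ell}\mathbf I+\sum_{s\in\Psi_{t,\ell}}w_s^2\mathbf x_s\mathbf x_s^{\mathsf T},\qquad \widehat{\boldsymbol\theta}_{t,\ell}=\mathbf V_{t,\ell}^{-1}\sum_{s\in\Psi_{t,\ell}}w_s^2r_s\mathbf x_s .$$
Thus $\widehat{\boldsymbol\theta}_{t,\ell}$ minimizes the ridge objective $\sum_{s\in\Psi_{t,\ell}}w_s^2(r_s-\langle\mathbf x_s,\boldsymbol\theta\rangle)^2+4^{-\ell}\|\boldsymbol\theta\|^2$. Define
$$\zeta_{t,\ell}=\begin{cases}\sum_{s\in\Psi_{t,\ell}}w_s^2\big(r_s-\langle\mathbf x_s,\widehat{\boldsymbol\theta}_{t,\ell}\rangle\big)^2&\text{if }2^\ell\ge64\sqrt{\iota_t},\\ R^2|\Psi_{t,\ell}|&\text{otherwise,}\end{cases}\tag{3.1}$$
$$b_{t,\ell}=2^{-\ell}\Big(16\sqrt{(8\zeta_{t,\ell}+6R^2\iota_t+16\cdot4^{-\ell})\,\iota_t}+6R\iota_t+2\Big).\tag{3.2}$$
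The confidence radius is refreshed only when the layer receives data. It equals $\widehat\beta_{t,\ell}=2^{1-\ell}$ while $\Psi_{t,\ell}$ is empty, and afterwards $\widehat\beta_{t,\ell}=b_{\tau,\ell}$ with $\tau=1+\max\Psi_{t,\ell}$.

---

**Algorithm 1** `LinNATS`, round $t$

Draw $\boldsymbol\theta^{\rm TS}_{t,\ell}\sim\mathcal N(\widehat{\boldsymbol\theta}_{t,\ell},\widehat\beta_{t,\ell}^2\mathbf V_{t,\ell}^{-1})$ for each $\ell\in[L]$, and set $\mathcal X_{t,1}=\mathcal X_t$. For $\ell=1,2,\dots$, execute the first applicable step, until an arm is played.

- **Exploit.** If $\|\mathbf x\|_{\mathbf V_{t,\ell}^{-1}}\le\alpha$ on $\mathcal X_{t,\ell}$, play a maximizer of $\langle\mathbf x,\boldsymbol\theta^{\rm TS}_{t,\ell}\rangle$ over $\mathcal X_{t,\ell}$. Store nothing.
- **Eliminate.** If $\|\mathbf x\|_{\mathbf V_{t,\ell}^{-1}}\le2^{-\ell}$ on $\mathcal X_{t,\ell}$, let $\mathcal X_{t,\ell+1}$ consist of the arms in $\mathcal X_{t,\ell}$ whose score $\langle\mathbf x,\boldsymbol\theta^{\rm TS}_{t,\ell}\rangle$ is within $2\cdot2^{-\ell}\kappa_t\widehat\beta_{t,\ell}$ of the largest score there.
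- **Explore.** Play any $\mathbf x_t\in\mathcal X_{t,\ell}$ with $\|\mathbf x_t\|_{\mathbf V_{t,\ell}^{-1}}>2^{-\ell}$. Store round $t$ in layer $\ell$ with weight $w_t=2^{-\ell}/\|\mathbf x_t\|_{\mathbf V_{t,\ell}^{-1}}$.

---

Since $2^{-L}\le\alpha$, every round ends by layer $L$.

## 4 Warm up: valid confidence radii without variance estimation

We first treat the regression estimates, one layer at a time. The full proof is in Appendix A.

**Theorem 4.1.** *Under Assumption 3.1, with probability at least $1-\delta/16$,*
$$\|\widehat{\boldsymbol\theta}_{t,\ell}-\boldsymbol\theta^*\|_{\mathbf V_{t,\ell}}\le\widehat\beta_{t,\ell}\qquad\text{for all }t\in[T],\ \ell\in[L].$$

*Proof sketch of Theorem 4.1.* Let $D$ be $2^\ell$ times the error above, and let $Q=\sum_{s\in\Psi_{t,\ell}}w_s^2\varepsilon_s^2$. Convexity of $y\mapsto\cosh\sqrt y$ shows that $e^{-\lambda^2Q}\cosh(\lambda D)$ is a supermartingale for small $\lambda$. Markov's inequality then gives $D\lesssim1+\sqrt{\iota_tQ}+R\iota_t$. Deterministically, $\sqrt Q\le\sqrt{\zeta_{t,\ell}}+2^{-\ell}D$. The last term is absorbed in the first case of (3.1) and is not needed in the second. □

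## 5 General case: the regret of `LinNATS`

We now state the main result. The full proof is in Appendix B.

**Theorem 5.1.** *Let Assumption 3.1 hold, let $\delta\in(0,1)$, and write $\iota=\iota_T$. With probability at least $1-2\delta$, Algorithm 1 satisfies*
$$\mathcal R(T)\lesssim\sqrt d\,\iota\,\Big(dL\log(2T)+\frac1{R\sqrt T}\Big)\Bigg(1+R\sqrt\iota+\sqrt{\sum_{t=1}^T\sigma_t^2}\Bigg).$$
*In particular, as soon as $T\ge R^{-2}$,*
$$\mathcal R(T)=\widetilde{\mathcal O}\Bigg(d^{3/2}\Bigg(1+R+\sqrt{\sum_{t=1}^T\sigma_t^2}\Bigg)\Bigg).$$

*Remark 5.2.* The second display is Theorem 5.1 of Xu et al. (2023) in the form that their abstract announces and their Appendix B.3 derives. Their printed theorem has a single factor $\log T$ in place of $\widetilde{\mathcal O}$. Read literally, that bound is false (Example C.1).

The term $1/(R\sqrt T)$ is negligible for constant $R$, as in Assumption 3.1. It cannot be dropped if $R$ is allowed to shrink with $T$ (Example C.2).

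*Proof sketch of Theorem 5.1.* By Theorem 4.1 and a Gaussian tail bound, all sampled scores are accurate, so the optimal arm is never eliminated. Up to logarithms, an exploratory round in layer $\ell$ then costs $4^{-\ell}\sqrt d\,\big(1+R+\sqrt{\sum_t\varepsilon_t^2}\big)$, and there are at most $4^\ell d$ such rounds. The choice of $\alpha$ controls the other rounds. A final use of Markov's inequality replaces $\sum_t\varepsilon_t^2$ by $\sum_t\sigma_t^2$. □

## 6 Conclusion and future work

The confidence radii of `LinNATS` measure the noise that actually occurred. Analyzing them in those terms removes the oracle radii, the Freedman-type inequalities and the layer-by-layer variance estimates. It would be interesting to know whether the same approach shortens variance-dependent analyses in reinforcement learning with linear function approximation.

## References

Y. Abbasi-Yadkori, D. Pál and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

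M. Abeille and A. Lazaric (2017). Linear Thompson sampling revisited. *Electronic Journal of Statistics* 11(2), 5165–5197.

S. Agrawal and N. Goyal (2013). Thompson sampling for contextual bandits with linear payoffs. *ICML*.

P. Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3, 397–422.

N. Cesa-Bianchi, Y. Mansour and G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66, 321–352.

W. Chu, L. Li, L. Reyzin and R. Schapire (2011). Contextual bandits with linear payoff functions. *AISTATS*.

A. Cutkosky (2019). Combining online learning guarantees. arXiv:1902.09003.

K.-S. Jun and J. Kim (2024). Noise-adaptive confidence sets for linear bandits and application to Bayesian optimization. *ICML*. arXiv:2402.07341.

Y. Kim, I. Yang and K.-S. Jun (2022). Improved regret analysis for variance-adaptive linear bandits and horizon-free linear mixture MDPs. *NeurIPS*. arXiv:2111.03289.

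D. Martinez-Taboada, T. Gonzalez and A. Ramdas (2025). Vector-valued self-normalized concentration inequalities beyond sub-Gaussianity. arXiv:2511.03606.

D. Martinez-Taboada and A. Ramdas (2024). Empirical Bernstein in smooth Banach spaces. arXiv:2409.06060.

J. J. Mayo (2026). Curvature-matched exploration: high-probability $\widetilde O(\sqrt{dT})$ regret for adversarial linear bandits on the Euclidean ball. arXiv:2611.37836.

H. B. McMahan and F. Orabona (2014). Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. *COLT*.

F. Orabona and D. Pál (2016). Coin betting and parameter-free online learning. *NeurIPS*.

I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22(4), 1679–1706.

R. Xu, Y. Min and T. Wang (2023). Noise-adaptive Thompson sampling for linear contextual bandits. *NeurIPS*.

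Z. Zhang, J. Yang, X. Ji and S. S. Du (2021). Improved variance-aware confidence sets for linear bandits and linear mixture MDP. *NeurIPS*. arXiv:2101.12745.

H. Zhao, J. He, D. Zhou, T. Zhang and Q. Gu (2023). Variance-dependent regret bounds for linear bandits and reinforcement learning: adaptivity and computational efficiency. *COLT*. arXiv:2302.10371.

## A Analysis of the confidence radii

### A.1 Proof of a supporting lemma

The function $y\mapsto\cosh\sqrt y=\sum_{k\ge0}y^k/(2k)!$ is convex on $[0,\infty)$. Put $\mathbf h(\mathbf a)=\mathbf a\sinh\|\mathbf a\|/\|\mathbf a\|$, with $\mathbf h(\mathbf 0)=\mathbf 0$.

**Lemma A.1.** *For all $\mathbf a,\mathbf v\in\mathbb R^d$ with $\|\mathbf v\|\le1/2$,*
$$e^{-\|\mathbf v\|^2}\cosh\|\mathbf a+\mathbf v\|\le\cosh\|\mathbf a\|+\langle\mathbf h(\mathbf a),\mathbf v\rangle .$$

*Proof.* Let $m=\|\mathbf a\|$ and $u=\|\mathbf v\|$, and choose $p\in[0,1]$ with $\langle\mathbf a,\mathbf v\rangle=(2p-1)mu$. Then $\|\mathbf a+\mathbf v\|^2=p(m+u)^2+(1-p)(m-u)^2$, so convexity gives
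$$\cosh\|\mathbf a+\mathbf v\|\le p\cosh(m+u)+(1-p)\cosh(m-u).$$
For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$, because $\log(1+y)-y+y^2$ vanishes at $0$ and has derivative $y(1+2y)/(1+y)$. Taking $y=\pm u$ yields
$$e^{-u^2}\cosh(m\pm u)\le\cosh m\pm u\sinh m .$$
Combine the two displays and note that $(2p-1)u\sinh m=\langle\mathbf h(\mathbf a),\mathbf v\rangle$. □

### A.2 Proof of Theorem 4.1

Fix a layer $\ell$, drop it from the notation, and put $\rho=2^{-\ell}$. Let $(\mathbf z_s,\eta_s)=(w_s\mathbf x_s,w_s\varepsilon_s)$ if round $s$ is stored in this layer, and $(\mathbf z_s,\eta_s)=(\mathbf 0,0)$ otherwise. Then $\mathbf z_s$ is $\mathscr F_s$-measurable, $\|\mathbf z_s\|_{\mathbf V_s^{-1}}\le\rho$, $|\eta_s|\le R$, and $\mathbb E[\eta_s\mid\mathscr F_s]=0$. Define
$$\mathbf S_t=\mathbf V_t(\widehat{\boldsymbol\theta}_t-\boldsymbol\theta^*)=-\rho^2\boldsymbol\theta^*+\sum_{s<t}\eta_s\mathbf z_s,\qquad D_t=\frac{\|\mathbf S_t\|_{\mathbf V_t^{-1}}}{\rho},\qquad Q_t=\sum_{s<t}\eta_s^2 .$$
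The error to be bounded is $\|\widehat{\boldsymbol\theta}_t-\boldsymbol\theta^*\|_{\mathbf V_t}=\rho D_t$, and $D_1=\|\boldsymbol\theta^*\|\le1$.

**Bounding the error by the realized noise.** For $0<\lambda\le1/(2R)$, set $M_s=e^{-\lambda^2Q_s}\cosh(\lambda D_s)$ and
$$\mathbf a=\frac\lambda\rho\mathbf V_s^{-1/2}\mathbf S_s,\qquad \mathbf v=\frac\lambda\rho\,\eta_s\mathbf V_s^{-1/2}\mathbf z_s .$$
We have $\|\mathbf a\|=\lambda D_s$ and $\|\mathbf v\|\le\lambda|\eta_s|\le1/2$. Since $\mathbf V_{s+1}\succeq\mathbf V_s$, we also have $\lambda D_{s+1}\le\|\mathbf a+\mathbf v\|$. Lemma A.1 therefore gives
$$M_{s+1}\le M_s+e^{-\lambda^2Q_s}\langle\mathbf h(\mathbf a),\mathbf v\rangle .$$
The last term is bounded and has mean zero given $\mathscr F_s$. Hence $\mathbb EM_t\le\cosh\lambda\le e^\lambda$, and so $\mathbb E\exp\big(\lambda(D_t-1)-\lambda^2Q_t\big)\le2$.

Fix $t$ and apply Markov's inequality with $\lambda=1/(2Rk)$ for each $k\in[t]$. Outside an event of probability at most $2te^{-2\iota_t}\le e^{-\iota_t}/4$,
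$$D_t\le1+\frac{Q_t}{2Rk}+4Rk\iota_t\qquad\text{for all }k\in[t].$$
Choose $k=1+\lfloor\sqrt{Q_t/\iota_t}/R\rfloor$, which lies in $[t]$ because $Q_t\le R^2(t-1)$ and $\iota_t\ge1$. This gives
$$D_t\le1+5\sqrt{\iota_tQ_t}+4R\iota_t .\tag{A.1}$$

**Replacing the noise by the residuals.** In the second case of (3.1), $Q_t\le\zeta_t$. In the first case, write
$$\eta_s=w_s\big(r_s-\langle\mathbf x_s,\widehat{\boldsymbol\theta}_t\rangle\big)+\langle\mathbf z_s,\widehat{\boldsymbol\theta}_t-\boldsymbol\theta^*\rangle\qquad(s\in\Psi_t).$$
The triangle inequality and $\sum_{s<t}\mathbf z_s\mathbf z_s^{\mathsf T}\preceq\mathbf V_t$ give $\sqrt{Q_t}\le\sqrt{\zeta_t}+\rho D_t$, and in this case $5\rho\sqrt{\iota_t}\le5/64<1/2$. In both cases, (A.1) thus implies
$$\rho D_t\le\rho\big(2+10\sqrt{\iota_t\zeta_t}+8R\iota_t\big)\le b_t .\tag{A.2}$$
The last inequality holds because the square root in (3.2) is at least $\sqrt{\iota_t\zeta_t}+R\iota_t$.

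The failure probabilities sum to at most $L\sum_te^{-\iota_t}/4\le\delta/16$ over all rounds and layers. For a nonempty layer, apply (A.2) at time $\tau=1+\max\Psi_t$, after which the estimate, matrix and radius have not changed. For an empty layer, the error is $\rho\|\boldsymbol\theta^*\|\le\widehat\beta_t$. □

## B Regret analysis of Algorithm 1

### B.1 Proof of a supporting lemma

Let $\mathcal E$ be the event that
$$|\langle\mathbf x,\boldsymbol\theta^{\rm TS}_{t,\ell}-\boldsymbol\theta^*\rangle|\le\kappa_t\widehat\beta_{t,\ell}\|\mathbf x\|_{\mathbf V_{t,\ell}^{-1}}\qquad\text{for all }\mathbf x\in\mathbb R^d,\ t\in[T],\ \ell\in[L].$$

**Lemma B.1.** $\mathbb P(\mathcal E)\ge1-\delta$.

*Proof.* The vector $\mathbf g=\mathbf V_{t,\ell}^{1/2}(\boldsymbol\theta^{\rm TS}_{t,\ell}-\widehat{\boldsymbol\theta}_{t,\ell})/\widehat\beta_{t,\ell}$ is standard Gaussian. For $\mu>0$, convexity of $\cosh\sqrt{\cdot}$ gives
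$$\mathbb E\cosh\big(\mu\|\mathbf g\|/\sqrt d\big)\le\frac1d\sum_{i=1}^d\mathbb E\cosh(\mu g_i)=e^{\mu^2/2}.$$
By Markov's inequality, $\mathbb P(\|\mathbf g\|>\mu\sqrt d)\le e^{\mu^2/2}/\cosh(\mu^2)\le2e^{-\mu^2/2}$. Thus $\|\mathbf g\|>\kappa_t-1$ has probability at most $\delta/(2t^2L)$, and these probabilities sum to at most $\pi^2\delta/12<15\delta/16$.

Together with Theorem 4.1, this shows that with probability at least $1-\delta$ we have $\|\boldsymbol\theta^{\rm TS}_{t,\ell}-\boldsymbol\theta^*\|_{\mathbf V_{t,\ell}}\le\kappa_t\widehat\beta_{t,\ell}$ for all $t$ and $\ell$. The Cauchy–Schwarz inequality finishes the proof. □

### B.2 Proof of Theorem 5.1

Work on $\mathcal E$, and put $B=1+R\sqrt\iota+\sqrt{\sum_{t=1}^T\varepsilon_t^2}$.

**Size of the radii.** In the first case of (3.1), comparing the ridge objective at its minimizer and at $\boldsymbol\theta^*$ gives $\zeta_{t,\ell}\le\sum_{s=1}^T\varepsilon_s^2+1\le B^2$. In the second case, $\zeta_{t,\ell}\le R^2T$. A layer with $2^\ell\ge64\sqrt\iota$ is in the first case at all times. Since $\kappa_t\lesssim\sqrt{d\iota}$, the definition of $\widehat\beta_{t,\ell}$ gives
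$$\kappa_t\widehat\beta_{t,\ell}\lesssim\begin{cases}2^{-\ell}\sqrt d\,\iota B&\text{if }2^\ell\ge64\sqrt\iota,\\ \sqrt d\,\iota\,(B+R\sqrt T)&\text{for every }\ell.\end{cases}\tag{B.1}$$

**Elimination.** When layer $\ell$ eliminates, each score on $\mathcal X_{t,\ell}$ is within $\gamma=2^{-\ell}\kappa_t\widehat\beta_{t,\ell}$ of the arm's mean reward, and the arms within $2\gamma$ of the top score are kept. Hence $\mathbf x_t^*$ is kept if it is present, and by induction it is never removed. It follows that
$$\langle\mathbf x_t^*-\mathbf x,\boldsymbol\theta^*\rangle\le4\cdot2^{-\ell}\kappa_t\widehat\beta_{t,\ell}\qquad\text{for all }\mathbf x\in\mathcal X_{t,\ell+1}.\tag{B.2}$$

**Rounds that explore.** Every round stored in layer $\ell$ satisfies
$$\Delta_t\lesssim4^{-\ell}\sqrt d\,\iota B .$$
Indeed, if $2^{\ell-1}<64\sqrt\iota$, this follows from $\Delta_t\le2$. Otherwise $\ell\ge2$, and it follows from (B.1) and (B.2) at layer $\ell-1$.

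Let $n$ be the number of these rounds. Each multiplies $\det\mathbf V_{t,\ell}$ by $1+\|w_t\mathbf x_t\|^2_{\mathbf V_{t,\ell}^{-1}}=1+4^{-\ell}$, and the eigenvalues of the final matrix are at most $4^{-\ell}+n$. Therefore
$$4^{-\ell}n\le2n\log(1+4^{-\ell})\le2d\log(1+4^\ell n).$$
Either $n\le4^\ell$ or $4^\ell n\le T^2$, so in both cases $4^{-\ell}n\lesssim d\log(2T)$. Summing over layers, the total cost of exploration is $\lesssim d^{3/2}\iota L\log(2T)\,B$.

**Rounds that exploit.** If round $t$ exploits in layer $\ell$, then $\mathbf x_t$ scores at least as high as $\mathbf x_t^*\in\mathcal X_{t,\ell}$, so $\Delta_t\le2\alpha\kappa_t\widehat\beta_{t,\ell}$. By (B.1), the total cost of these rounds is
$$\lesssim\alpha T\sqrt d\,\iota\,(B+R\sqrt T)=\sqrt d\,\iota\Big(\frac B{R\sqrt T}+1\Big).$$
Adding the two contributions, we have on $\mathcal E$
$$\mathcal R(T)\lesssim\sqrt d\,\iota\Big(dL\log(2T)+\frac1{R\sqrt T}\Big)B .\tag{B.3}$$

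**From realized noise to variance.** Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb E[e^{\varepsilon_t^2/R^2}\mid\mathscr F_t]\le e^{2\sigma_t^2/R^2}$. Hence $\mathbb E\exp\big(\sum_t(\varepsilon_t^2-2\sigma_t^2)/R^2\big)\le1$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_{t=1}^T\varepsilon_t^2\le2\sum_{t=1}^T\sigma_t^2+R^2\log\frac1\delta .$$
On this event $B\lesssim1+R\sqrt\iota+\sqrt{\sum_t\sigma_t^2}$. Substituting into (B.3) and using Lemma B.1 proves the theorem with probability at least $1-2\delta$. □

## C Auxiliary examples

These examples support Remark 5.2 and are not used in the proofs above. Both have $d=1$ and $\varepsilon_t\equiv0$.

**Example C.1 (one logarithm is not enough).** Let $R=1$, $\delta=1/8$ and $\theta^*=-1$, and let $T$ be even. Present $\mathcal X_t=\{0\}$ for $t\le T/2$ and $\mathcal X_t=\{0,1\}$ afterwards. Nothing is stored in the first half, and the regret is the number of plays of arm $1$.

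Either the regret is $T/2$, or arm $0$ is played in some round $t>T/2$. Such a round must exploit. Arm $1$ always has uncertainty at least $T^{-1/2}>\alpha$, so it must have been eliminated in some layer $\ell$. This requires $V_{t,\ell}\ge4^\ell$, and hence $\mathcal R(T)\ge|\Psi_{t,\ell}|\ge4^\ell-1$.

That layer was last refreshed after time $T/2$, so $\gamma=2^{-\ell}\kappa_t\widehat\beta_{t,\ell}\ge4^{-\ell}(\log T)^{3/2}$. Elimination of arm $1$ means $\theta^{\rm TS}_{t,\ell}<-2\gamma$, whereas $\theta^{\rm TS}_{t,\ell}\ge-1-\gamma$ on $\mathcal E$. Thus $\gamma<1$ and $4^\ell>(\log T)^{3/2}$. With probability at least $7/8$, therefore,
$$\mathcal R(T)\ge\min\{T/2,\ (\log T)^{3/2}-1\}.$$
This rules out an $\mathcal O(\log T)$ bound holding with probability $1-2\delta=3/4$.

**Example C.2 (a vanishing noise bound).** Let $R=2T^{-3/2}$, $\theta^*=1$ and $\mathcal X_t=\{\pm1/4\}$. Then $\alpha=1/2$ and $L=1$, and both arms have uncertainty $1/2$. Every round exploits using a fresh centered Gaussian sample, and nothing is ever stored. Hence $2\mathcal R(T)$ is binomial with parameters $(T,1/2)$. The regret is of order $T$, as is $1/(R\sqrt T)=T/2$.
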